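\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{geometry}
\numberwithin{equation}{section}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\bldt}{\boldsymbol{T}}
\newcommand{\bldn}{\boldsymbol{N}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\zone}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{A Short Proof and a Correction of the Theorem Justifying an Algorithm of Navigation for Monitoring Unsteady Environmental Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

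\begin{document}
\maketitle

\section{Introduction}
The edge of an oil spill, a fire, or a contaminated area can often be modeled as a moving isoline of a scalar field. To monitor it, a robot has to find this isoline and then follow it, typically with a bounded turning rate and a sensor that reads the field at a single point.

A team of sensors can estimate the field gradient and steer by it \cite{ZhLe10}. For a lone sensor, gradient-free laws are more natural. Examples are the PD controller from \cite{BarBail07}, the sliding mode controller for steady fields from \cite{MaTeSa12}, and the PI-like controller from \cite{DoYo20}. Matveev, Hoy, Ovchinnikov, Anisimov, and Savkin \cite{source,journal} carried the sliding mode approach over to general unsteady fields. Their main theorem \cite[Theorem~4.1]{source} gives an explicit tuning rule and asserts that under this rule the robot converges to the desired isoline without leaving its operational zone.

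The laborious part of the known analysis is the computation of the second derivative of the field reading. It has three stages. Six characteristics of the field are expressed, one at a time, through partial derivatives \cite[Lemma~3.1]{source}. Eight expansions then describe how the front velocity and the Frenet frame respond to small shifts \cite[Lemma~6.1]{source}. Finally, the increments of the front velocity, the normal, and the gradient norm along the path are split into such shifts and reassembled; this stage is written out in \cite[Theorem~4.1]{MaSeSa16}.

This paper replaces the three stages with one differentiation. The point is that the six characteristics are, up to signs and a common factor, the six entries of the space-time Hessian of the field in a basis moving with the isoline. The required formula is then the chain rule. The rest of the proof uses one local monotonicity property of the switching function, and no result of sliding mode theory is invoked.

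The statement of the theorem needs a correction. The tuning rule printed in \cite{source} depends on the unit of length, since two of its terms lack a factor with the dimension of speed. We restore this factor and prove the resulting theorem for every speed of the robot, under the original assumptions on the field. This gives the theorem exactly as printed whenever the speed $v$ is at most $1$, which can always be arranged by choosing the unit of length. Some such proviso is unavoidable: we exhibit a scenario with large $v$ in which all printed hypotheses hold and both conclusions fail. As in \cite{source}, motions that begin by sliding along the repelling part of the switching surface are excluded.

The general plan, in which the robot turns until it meets the switching surface and then slides on it, is not new. It goes back to \cite{MaTeSa12,MaWaSa12}. The closest version known to us, including the count of turns of the velocity, is \cite[Lemmas~4--6]{WaMaSa13}, which treats the distance to a moving obstacle. The formulas in our Lemma~\ref{lem.kin} are those of \cite[Theorem~4.1]{MaSeSa16}, and only their derivation is ours. We have not consulted the journal text \cite{journal}, so our comparisons and the correction refer to the preprints cited above.

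Sections~\ref{sec.setup}--\ref{sec.main} set up the problem and state the result, and Section~\ref{sec.example} gives the counterexample. The whole proof of the theorem consists of Lemma~\ref{lem.kin} and Section~\ref{sec.proof}; it does not use Section~\ref{sec.example}.

\section{Problem Setup and the Navigation Law}
\label{sec.setup}
The position $\bldr=(x,y)$ and the heading $\theta$ of the robot obey
\begin{equation}
\label{model}
\dot{\bldr}=v(\cos\theta,\sin\theta),\qquad \dot\theta=u,\qquad |u|\le\ov u,\qquad \bldr(0)=\bldr_{\rm in},\quad \theta(0)=\theta_{\rm in},
\end{equation}
where $v,\ov u>0$ are constants. Given a field $D(t,\bldr)$, the robot measures $d(t):=D[t,\bldr(t)]$ and $\dot d(t)$. The goal is to have $d(t)\to d_0$ for a prescribed level $d_0$. The law proposed in \cite{source} is
\begin{equation}
\label{law}
u=-\ov u\,\sgn s,\qquad s:=\dot d+\chi(d-d_0),\qquad
\chi(p):=\begin{cases}\gamma p&\text{if } |p|\le\delta,\\ \mu\,\sgn p&\text{otherwise,}\end{cases}
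\end{equation}
with parameters $\gamma,\delta>0$ and $\mu:=\gamma\delta$. Thus $|\chi|\le\mu$, and $\chi$ has Lipschitz constant $\gamma$.

By a \emph{motion} we mean a solution of \eqref{model} for $t\ge0$ with a measurable control that satisfies \eqref{law} at almost every time when $s\ne0$. This covers both Carath\'eodory and Filippov solutions \cite{Fil88}.

\section{Quantities Characterizing the Field and its Hessian}
\label{sec.quant}
Near a point where $D$ is of class $C^2$ and the spatial gradient $\nabla D$ is nonzero, we use the following notation:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$ --- the inner product in the plane or in space-time $\br\times\br^2$;
\item $\rho:=\|\nabla D\|$ and $\lambda:=-D'_t/\rho$ --- the density of isolines and their front velocity;
\item $\bldn:=\nabla D/\rho=(-\sin\varphi,\cos\varphi)$ and $\bldt:=(\cos\varphi,\sin\varphi)$ --- the unit normal and tangent;
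\item $\xi_0:=(1,\lambda\bldn)$, $\xi_1:=(0,\bldt)$, $\xi_2:=(0,\bldn)$ --- a basis of space-time;
\item $\partial_i$ --- the derivative along $\xi_i$;
\item $\alpha:=\partial_0\lambda$, $\omega:=\partial_0\varphi$, $\varkappa:=\partial_1\varphi$ --- the front acceleration, angular velocity, and curvature of the isoline;
\item $v_\rho:=\partial_0\ln\rho$, $\tau_\rho:=\partial_1\ln\rho$, $n_\rho:=\partial_2\ln\rho$ --- the growth rates of the density.
\end{itemize}
These are the quantities that \cite{source} defines by difference quotients. Indeed, the normal line at $\bldr$ meets the displaced isoline at the point $\bldr+q(\Delta t)\bldn$ determined by $D[t+\Delta t,\bldr+q\bldn]=D(t,\bldr)$, and implicit differentiation gives $q'(0)=\lambda$. So this point has space-time velocity $\xi_0$, and $\alpha,\omega,v_\rho$ are defined in \cite{source} as the rates of change of $\lambda,\varphi,\ln\rho$ along its path. The other quantities are defined there as rates of change along $\bldt$ or $\bldn$.

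For the robot, we put $v_T:=\spr{\dot{\bldr}}{\bldt}$ and $w:=\spr{\dot{\bldr}}{\bldn}-\lambda$, so that
\begin{equation}
\label{decomp}
X:=(1,\dot{\bldr})=\xi_0+v_T\xi_1+w\xi_2,\qquad v_T^2+(\lambda+w)^2=v^2 .
\end{equation}

\begin{lemma}
\label{lem.kin}
While the robot \eqref{model} is in an open set where $D\in C^2$ and $\nabla D\neq0$, the function $\dot d$ is locally Lipschitz, $\dot d=\rho w$, and almost everywhere
\begin{equation}
\label{ddd}
\ddot d/\rho=uv_T-\big(\alpha+2\omega v_T+\varkappa v_T^2\big)+w\big(2v_\rho+2\tau_\rho v_T+n_\rho w\big).
\end{equation}
\end{lemma}
\begin{proof}
The space-time gradient of $D$ is $G=\rho\,(-\lambda,\bldn)$. Since $\partial_i\bldn=-\bldt\,\partial_i\varphi$, the space-time Hessian $H$ satisfies
\[
H\xi_i/\rho=\partial_iG/\rho=(\partial_i\ln\rho)\,(-\lambda,\bldn)-(\partial_i\lambda,\ \bldt\,\partial_i\varphi).
\]
The inner products of this vector with $\xi_0,\xi_1,\xi_2$ are $-\partial_i\lambda$, $-\partial_i\varphi$, $\partial_i\ln\rho$. Hence the definitions give the upper triangle of the symmetric matrix
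\[
\frac1\rho\Big(\spr{H\xi_i}{\xi_j}\Big)_{i,j=0}^{2}=
\begin{pmatrix}-\alpha&-\omega&v_\rho\\-\omega&-\varkappa&\tau_\rho\\ v_\rho&\tau_\rho&n_\rho\end{pmatrix}.
\]
By the chain rule, $\dot d=\spr{G}{X}=\rho w$. This is locally Lipschitz since $G\in C^1$ and $|u|\le\ov u$, and $\ddot d=\rho\spr{\bldn}{\ddot{\bldr}}+\spr{HX}{X}$. Here $\spr{\bldn}{\ddot{\bldr}}=uv_T$ by \eqref{model}, and $X$ has the coordinates $(1,v_T,w)$ by \eqref{decomp}. This is \eqref{ddd}.
\end{proof}

\section{Assumptions and the Main Result}
\label{sec.main}
Let $d_-\le d_0\le d_+$. The operational zone is the closed set
\[
\zone:=\{(t,\bldr): t\ge0,\ d_-\le D(t,\bldr)\le d_+\}.
\]
The first four assumptions are those of \cite{source}. As usual, smoothness on $\zone$ means smoothness on an open set containing $\zone$.

\begin{assumption}
\label{ass.margin}
The field is of class $C^2$ on $\zone$. For some $\Delta_\lambda,\Delta_u>0$, throughout $\zone$ we have $|\lambda|\le v-\Delta_\lambda$ and
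\begin{equation}
\label{margin}
\left|2\omega+\varkappa V+\alpha/V\right|\le\ov u-\Delta_u\qquad\text{for both } V=\pm\sqrt{v^2-\lambda^2}.
\end{equation}
\end{assumption}

\begin{assumption}
\label{ass.grad}
For some $b_\rho>0$, we have $\rho\ge b_\rho^{-1}$ on $\zone$.
\end{assumption}

\begin{assumption}
\label{ass.bounds}
On $\zone$, the absolute values of $\lambda,\tau_\rho,n_\rho,\varkappa,v_\rho,\alpha$ are bounded by constants $b_\lambda,b_\tau,b_n,b_\varkappa,b_v,b_\alpha$, respectively.
\end{assumption}

The controls $u\equiv\pm\ov u$ drive the robot from its initial state around two \emph{initial circles}. Let $K_\pm$ be the closed discs that they bound.

\begin{assumption}
\label{ass.disc}
For some integer $k\ge1$ and $T_k:=2\pi k/\ov u$, both sets $[0,T_k]\times K_\pm$ lie in $\zone$, and the net rotation of $\nabla D(t,\bldr_{\rm in})$ over $[0,T_k]$ is at most $2\pi(k-1)$ in absolute value.
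\end{assumption}

It is also taken for granted in \cite[Section~4]{source} that the motion starts with $u\equiv\pm\ov u$. We need only the following weaker premise (see Remark~\ref{rem.start}), which is void unless $s(0)=0$.

\begin{assumption}
\label{ass.start}
If $v_T(0)<0$, then $s$ does not vanish identically on any interval $[0,\ve]$, $\ve>0$.
\end{assumption}

\begin{theorem}
\label{th.main}
Let Assumptions~{\rm\ref{ass.margin}--\ref{ass.start}} hold for a motion of \eqref{model}, \eqref{law}, and let
\begin{equation}
\label{small}
0<\mu_\ast:=b_\rho\mu<\sqrt{v^2+\Delta_\lambda^2}-v .
\end{equation}
Put $\sigma:=\sqrt{\Delta_\lambda^2-2v\mu_\ast-\mu_\ast^2}>0$ and $\ell:=\min\{v,\ b_\lambda+\mu_\ast/2\}$, and suppose that
\begin{equation}
\label{tuning}
\Delta_u>\left(2b_\tau+\frac{\ell\, b_\varkappa+2b_v+\gamma+b_n\mu_\ast}{\sigma}+\frac{\ell\, b_\alpha}{\sigma^3}\right)\mu_\ast .
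\end{equation}
Then the robot never leaves $\zone$, and $d(t)\to d_0$ as $t\to\infty$. Moreover, from some time $t_\ast\le T_k$ on, we have $\dot d=-\chi(d-d_0)$ and $v_T\ge\sigma$.
\end{theorem}

These conditions do not depend on the units of measurement. For every $v$ and $\gamma$, they hold once $\delta$ is small enough. In place of \eqref{tuning}, Theorem~4.1 of \cite{source} requires
\begin{equation}
\label{printed}
\Delta_u>\left(3b_\tau+\frac{b_\varkappa+2b_v+\gamma+b_n\mu_\ast}{\sigma}+\frac{b_\alpha}{\sigma^3}\right)\mu_\ast .
\end{equation}
Since \eqref{printed} implies \eqref{tuning} for $\ell\le1$, we obtain the following.

\begin{corollary}
\label{cor.printed}
If $\ell\le1$, in particular if the unit of length is chosen so that $v\le1$, then Theorem~{\rm\ref{th.main}} holds with the original rule \eqref{printed} in place of \eqref{tuning}.
\end{corollary}

\section{A Particular Scenario Where the Original Rule Fails}
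\label{sec.example}
When all lengths are multiplied by $L$, the terms with $b_\varkappa$ and $b_\alpha$ in \eqref{printed} are divided by $L$, and the other terms do not change. So if Corollary~\ref{cor.printed} held without restriction, these two terms could be dropped altogether. A field with straight isolines in $\zone$ shows that they cannot.

\begin{proposition}
There are a field, a speed $v>1$, controller parameters, and a motion such that Assumptions~{\rm\ref{ass.margin}--\ref{ass.start}}, \eqref{small}, and \eqref{printed} hold, but the robot leaves $\zone$ and $d(t)\not\to d_0$.
\end{proposition}
\begin{proof}
We start with $v=\ov u=1$ and rescale at the end. Let $\ve>0$ be small; all limits below are as $\ve\to0$. Take
\begin{gather*}
\gamma=\delta=\ve,\quad \mu=\ve^2,\quad \Delta_u=9\ve^3,\quad \Delta_\lambda=\tfrac18,\quad (d_-,d_0,d_+)=(-1.6,\,-1,\,3),\\
\bldr_{\rm in}=0,\qquad \theta_{\rm in}=\tfrac{4\pi}{3}+\tfrac{2\mu}{\sqrt3}.
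\end{gather*}

\emph{The field.} Let $\psi$ be the convolution of $\min\{t-\pi/3,0\}$ with a smooth even probability density supported in $[-\ve,\ve]$. Put
\[
h(t):=(1-\Delta_u)\int_0^t\sin\psi(\tau)\,d\tau,\qquad z:=y-h(t),\qquad c(t):=-3+\mu\int_0^te^{(\tau-3)(6-\tau)}d\tau .
\]
For small $\ve$, we have $c\le-2$. Define $D:=\zeta(z)z+[1-\zeta(z)]c(t)$, where $\zeta$ is smooth and nondecreasing, $\zeta=0$ for $z\le-1.7$, and $\zeta=1$ for $z\ge-1.65$.

Then $\zone=\{-1.6\le z\le3\}$. On this set $D=z$, $\rho=1$, $\lambda=\dot h$, $\alpha=\ddot h$, and $\omega,\varkappa,v_\rho,\tau_\rho,n_\rho$ vanish. As $|\psi|\le\pi/3$ and $|\dot\psi|\le1$, we have $|\lambda|\le\sqrt3/2<7/8$ and
\[
|\alpha|\le(1-\Delta_u)\cos\psi\le(1-\Delta_u)\sqrt{1-\lambda^2}.
\]
So Assumptions~\ref{ass.margin}--\ref{ass.bounds} hold with $b_\rho=b_\lambda=b_\alpha=1$ and the other bounds zero. On the initial discs $|y|\le3/2+o(1)$, while $-1/2-o(1)\le h\le0$. The gradient is constant on $\zone$, so Assumption~\ref{ass.disc} holds with $k=1$.

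\emph{The motion.} We check that the control equal to $-1,+1,-1,+1$ on $(0,t_1)$, $(t_1,3)$, $(3,6)$, $(6,\infty)$, respectively, obeys \eqref{law} for a suitable $t_1$.

With $u=-1$, we have $\dot y=\sin(t-\pi/3-2\mu/\sqrt3)$, and so, uniformly on $[0,1]$,
\[
\dot z+\mu=\mu\Big[1-\tfrac{2}{\sqrt3}\cos\big(t-\tfrac{\pi}{3}\big)+O(\ve)\Big].
\]
Let $t_1$ be the first zero of this function; then $t_1\to\pi/6$. Since $z=O(\mu)$, we have $\chi=\mu$ and $s=\dot z+\mu>0$ on $[0,t_1)$. In particular, Assumption~\ref{ass.start} holds.

With $u=+1$ after $t_1$, we have $\theta\to\pi+t$ uniformly. On $(t_1,1]$, this gives $\ddot z=\cos\theta-(1-\Delta_u)\cos\psi<0$. On $[1,3]$, the function $\dot z$ tends uniformly to $\sin\max\{\pi/3-t,0\}-\sin t<0$. Hence $\dot z+\mu<0$ on $(t_1,3]$. Where $z\ge-1.65$, it follows that $s\le\dot z+\mu<0$. Where $z<-1.65$ and $t<3$, we have $\chi=-\mu$ and $\dot c<\mu$, so again
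\[
s=[\zeta+(z-c)\zeta']\,\dot z+(1-\zeta)\dot c-\mu<0 .
\]
Integration gives $z(3)\to1-\sqrt3+\cos3<-1.72$.

For $t\ge3$, the function $h$ is constant. In the limit, the heading goes from $\pi+3$ to $\pi$ during $(3,6)$. So the robot descends and arrives at the top of the circle around which it runs afterwards. Thus for small $\ve$, we have $z<-1.7$ at all times $t\ge3$. There $s=\dot c-\mu$, which is positive on $(3,6)$ and negative on $(6,\infty)$, as required. In this motion $d=c\le-2<d_-$ for all $t\ge3$.

\emph{The scaling.} Since $\sigma\to1/8$, we can fix $\ve$ so small that also \eqref{small} holds and $\gamma\mu/\sigma<\Delta_u$. Now pass to the field $D(t,\bldr/L)$, the speed $v=L$, and the path $L\bldr(t)$. The functions $d,s,u$ are unchanged, whereas $\Delta_\lambda,b_\rho,b_\lambda,b_\alpha,\mu_\ast,\sigma$ are multiplied by $L$. The assumptions and \eqref{small} persist. In terms of the old $\sigma$, the right-hand side of \eqref{printed} becomes $\gamma\mu/\sigma+\mu/(L\sigma^3)$, which is less than $\Delta_u$ for large $L$.
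\end{proof}

\section{A Technical Fact and the Proof of Theorem~\ref{th.main}}
\label{sec.proof}
In this section, the hypotheses of Theorem~\ref{th.main} are in force. The lemma below is the familiar test on the sign of $s\dot s$ \cite{Ut92}, applied to both branches of the switching surface at once.

\begin{lemma}
\label{lem.mono}
If the robot is in $\zone$ at a time $t_0$ and $s(t_0)=0$, then $|v_T(t_0)|\ge\sigma$. Near $t_0$, the function $s^2$ is nonincreasing if $v_T(t_0)>0$ and nondecreasing if $v_T(t_0)<0$.
\end{lemma}
\begin{proof}
At $t_0$, we have $|w|=|\chi|/\rho\le\mu_\ast$. Choose the sign of $V=\pm\sqrt{v^2-\lambda^2}$ so that $Vv_T\ge0$. Then $V^2\ge\Delta_\lambda^2$. By \eqref{decomp}, and since $|\lambda|,|\lambda+w|\le v$,
\[
|v_T^2-V^2|=|w|\,|2\lambda+w|\le2\ell\mu_\ast\le2v\mu_\ast .
\]
Hence $|v_T|,|V|\ge\sigma$ and $|v_T-V|\le\ell\mu_\ast/\sigma$.

Near $t_0$, the function $s$ is Lipschitz, and $|\dot s-\ddot d|\le\gamma|\dot d|=\gamma\rho|w|$ almost everywhere. So \eqref{ddd} gives
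\begin{equation}
\label{key}
\left|\frac{\dot s}{\rho v_T}-u\right|\le B:=\left|2\omega+\varkappa v_T+\frac{\alpha}{v_T}\right|+|w|\left(2|\tau_\rho|+\frac{2|v_\rho|+\gamma+|n_\rho w|}{|v_T|}\right).
\end{equation}
At $t_0$, the first term of $B$ differs from the left-hand side of \eqref{margin} by at most $(b_\varkappa+b_\alpha/\sigma^2)|v_T-V|$. Therefore, by \eqref{tuning},
\[
B(t_0)\le\ov u-\Delta_u+\Big(b_\varkappa+\frac{b_\alpha}{\sigma^2}\Big)\frac{\ell\mu_\ast}{\sigma}+\mu_\ast\Big(2b_\tau+\frac{2b_v+\gamma+b_n\mu_\ast}{\sigma}\Big)<\ov u .
\]
As $B$ is continuous, $B<\ov u$ near $t_0$. Where $s\ne0$, we have $u=-\ov u\sgn s$, and \eqref{key} shows that $\dot s/v_T$ has the sign of $-s$. Thus $v_T\,s\dot s\le0$ almost everywhere near $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
\emph{Reaching.} We first find $t_\ast\le T_k$ such that the robot is in $\zone$ on $[0,t_\ast]$, $s(t_\ast)=0$, and $v_T(t_\ast)\ge\sigma$. Suppose that $t_\ast=0$ does not do. Then $s$ has a constant sign $\eta=\pm1$ on some interval $(0,\ve)$. This follows from continuity if $s(0)\neq0$, and from Lemma~\ref{lem.mono} and Assumption~\ref{ass.start} otherwise. Until $s$ vanishes or $t=T_k$, the robot runs around an initial circle and so stays in $\zone$.

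Assume that $s$ has no zero in $(0,T_k]$. The angle $\varphi$ has a continuous branch on each of the convex sets $[0,T_k]\times K_\pm$. Since $\bldr(T_k)=\bldr_{\rm in}$, its net change along the motion equals the rotation of $\nabla D(t,\bldr_{\rm in})$, and so is at most $2\pi(k-1)$ in absolute value. Meanwhile $\theta$ makes $k$ full turns. Hence $\theta-\varphi$ takes every value modulo $2\pi$, and $\dot{\bldr}=-\eta v\bldn$ at some time in $[0,T_k]$. At that time
\[
0\le\eta s\le-\rho(v-|\lambda|)+\mu\le\rho(\mu_\ast-\Delta_\lambda),
\]
whereas $\mu_\ast<\Delta_\lambda$ by \eqref{small}. This contradiction shows that $s$ has a first positive zero $t_\ast\le T_k$. Since $s^2>0$ just before $t_\ast$, Lemma~\ref{lem.mono} gives $v_T(t_\ast)\ge\sigma$.

\emph{Sliding.} Consider the largest interval starting at $t_\ast$ on which
\begin{equation}
\label{slide}
[t,\bldr(t)]\in\zone,\qquad s=0,\qquad v_T\ge\sigma .
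\end{equation}
If it had a finite end $t_0$, then \eqref{slide} would hold at $t_0$ by continuity. By Lemma~\ref{lem.mono}, $s=0$ and $v_T>0$ a little longer. During that time $\dot d=-\chi(d-d_0)$, so $d$ stays between $d(t_0)$ and $d_0$. The robot therefore remains in $\zone$, and $v_T\ge\sigma$ by the same lemma, contrary to maximality. Thus \eqref{slide} holds for all $t\ge t_\ast$. So $|d-d_0|$ decreases at the rate $\mu$ while it exceeds $\delta$, and decays like $e^{-\gamma t}$ afterwards.
\end{proof}

\begin{remark}
\label{rem.start}
If $s(0)=0$ and the motion starts with $u\equiv\pm\ov u$, then $\dot s\neq0$ almost everywhere near $0$ by \eqref{key}. So the premise of \cite{source} implies Assumption~\ref{ass.start}. This assumption cannot be omitted. For $D=y$ and $d_0=d_-=0$, a robot with $s\equiv0$ and $v_T<0$ comes arbitrarily close to the line $y=0$. It may switch to $u=\ov u$ at any time without violating \eqref{law}, and a late switch takes it out of $\zone$.
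\end{remark}

\begin{thebibliography}{99}

\bibitem{BarBail07}
D.~Baronov and J.~Baillieul.
Reactive exploration through following isolines in a potential field.
In \emph{Proceedings of the American Control Conference}, 2007.

\bibitem{DoYo20}
F.~Dong and K.~You.
The isoline tracking in unknown scalar fields with concentration feedback.
arXiv:2007.07733, 2020.

\bibitem{Fil88}
A.~F. Filippov.
\emph{Differential Equations with Discontinuous Righthand Sides}.
Kluwer, Dordrecht, 1988.

\bibitem{source}
A.~S. Matveev, M.~C. Hoy, K.~S. Ovchinnikov, A.~M. Anisimov, and A.~V. Savkin.
Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries.
arXiv:1504.01977, 2015.

\bibitem{journal}
A.~S. Matveev, M.~C. Hoy, K.~S. Ovchinnikov, A.~M. Anisimov, and A.~V. Savkin.
Robot navigation for monitoring unsteady environmental boundaries without field gradient estimation.
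\emph{Automatica}, 62:227--235, 2015.

\bibitem{MaSeSa16}
A.~S. Matveev, A.~A. Semakova, and A.~V. Savkin.
Technical facts about dynamic scalar fields underlying algorithms of mobile robots navigation for tracking environmental boundaries and extremum seeking.
arXiv:1608.04553, 2016.

\bibitem{MaTeSa12}
A.~S. Matveev, H.~Teimoori, and A.~V. Savkin.
Method for tracking of environmental level sets by a unicycle-like vehicle.
\emph{Automatica}, 48:2252--2261, 2012.

\bibitem{MaWaSa12}
A.~S. Matveev, C.~Wang, and A.~V. Savkin.
Real-time navigation of mobile robots in problems of border patrolling and avoiding collisions with moving and deforming obstacles.
\emph{Robotics and Autonomous Systems}, 60:769--788, 2012.

\bibitem{Ut92}
V.~I. Utkin.
\emph{Sliding Modes in Control and Optimization}.
Springer, Berlin, 1992.

\bibitem{WaMaSa13}
C.~Wang, A.~S. Matveev, and A.~V. Savkin.
Proofs of the technical results justifying an algorithm for collision avoidance in dynamic environments with moving and deforming obstacles.
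arXiv:1304.7665, 2013.

\bibitem{ZhLe10}
F.~Zhang and N.~E. Leonard.
Cooperative filters and control for cooperative exploration.
\emph{IEEE Transactions on Automatic Control}, 55:650--663, 2010.

\end{thebibliography}
\end{document}
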